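\documentclass{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rationals}{\mathbb{Q}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\seq}[1]{\langle#1\rangle}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\init}{\boldsymbol{\mu}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{A Dichotomy for Markov Reachability on Subdivisions of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which transition graphs make the following problems hard: given a rational Markov Chain, an initial distribution, a target state and a threshold, does the probability of being in the target cross the threshold (i) at some step? (ii) at infinitely many steps? In general, they are equivalent to the Positivity and Ultimate Positivity Problems for Linear Recurrence Sequences (LRS). For every connected graph $H$, we classify the problems on chains whose undirected transition graph, ignoring loops, is a subdivision of $H$. (a) If $H$ is a tree, or has a single cycle on which at most one vertex has degree above two, then every non-real eigenvalue of the chain is simple, and both problems reduce to their counterparts for simple LRS. Thus (ii) is decidable by a theorem of Ouaknine and Worrell, and (i) by the algorithm for simple Positivity given in preprints of December 2026. (b) For every other $H$, any LRS of order $k$ is encoded by an ergodic chain of order at most $2k+7|V(H)|$ with a suitable initial distribution, and the problems are Positivity- and Ultimate Positivity-complete. For instance, a ring with one tail falls under (a), and a ring with tails at two different states falls under (b).
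\end{abstract}
\end{frontmatter}

\section{Introduction}
A Markov Chain is usually drawn before its probabilities are estimated. The modelled system dictates which states are adjacent: a queue gives a path, a cyclic protocol gives a ring, and refining a transition into several stages subdivides an edge. It is therefore useful to know what the drawing alone says about the prospects of verification. We study this question for chains viewed as transformers of distributions \cite{agrawal,aghamov}.

The \emph{graph} of a square matrix $\W$ is the simple undirected graph on its indices in which $i \ne j$ are adjacent if $w_{ij} \ne 0$ or $w_{ji} \ne 0$. A \emph{subdivision} of a graph is obtained by inserting any number of new vertices, possibly none, into each edge. A Markov Chain has \emph{shape} $H$ if the graph of its matrix is a subdivision of $H$. Note that the shape restricts neither loops nor the directions in which an edge can be used.

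\begin{definition}[Markov Reachability Problems]
\label{problems}
Given a rational column-stochastic matrix $\M$, a rational distribution $\init$, a state $j$, a threshold $r \in \rationals$, and a relation ${\sim} \in \{<,>\}$, decide whether $\mathbf{e}_j^T\M^n\init \sim r$ holds:
\begin{enumerate}
\item for some $n \in \naturals$;
\item for infinitely many $n \in \naturals$.
\end{enumerate}
\end{definition}

As in \cite{aghamov}, the initial distribution is part of the input. The formulation in \cite{vahanwala} is the case where $\init$ is concentrated on one state.

The difficulty of these problems is measured against Linear Recurrence Sequences (LRS). An LRS of order $k$ is a rational sequence with
$$u_{n+k} = a_{k-1}u_{n+k-1} + \dots + a_0u_n$$
for all $n \in \naturals$, where the $a_i$ are rational and $a_0 \ne 0$. It is \emph{simple} if it satisfies such a recurrence whose characteristic polynomial $x^k - a_{k-1}x^{k-1} - \dots - a_0$ is squarefree. The Positivity Problem asks whether $u_n \ge 0$ for all $n$, and the Ultimate Positivity Problem whether $u_n \ge 0$ for all large $n$.

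Both problems are open, and deciding either at order $6$ would entail breakthroughs in Diophantine approximation \cite{loworder}. For simple LRS, Ultimate Positivity is decidable \cite{ultimate}, and recent preprints \cite{baccetti,hejian} establish the same for Positivity.\footnote{The preprint \cite{baccetti} also decides the Skolem Problem, and hence whether the probability ever \emph{equals} the threshold, for all chains. This is why Definition \ref{problems} omits that question.} The remaining obstacle thus lies in repeated roots.

By the Cayley-Hamilton Theorem, Problems 1 and 2 reduce to (the complements of) Positivity and Ultimate Positivity. Reductions in the other direction go back to Turakainen \cite{turakainen}. Akshay et al.\ \cite{akshay} encode an LRS of order $k$ with $4k+5$ states, and Vahanwala \cite{vahanwala} does so with an \emph{ergodic} chain of $k+1$ states. Aghamov et al.\ \cite{aghamov} extend the latter construction to semialgebraic targets, and obtain decidability under restrictions on dimension. These results leave the role of the graph undetermined:
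\begin{enumerate}
\item The hard ergodic chains of \cite{vahanwala} have strictly positive matrices, so their graphs are complete. They say nothing about a shape prescribed in advance.
\item Chains on trees have real spectrum, which makes them easy. A single cycle, however, permits both arbitrarily many non-real eigenvalues and non-trivial Jordan blocks.\footnote{The one-way ring on three states with loop probabilities $0, \frac34, \frac34$ has characteristic polynomial $(x-1)(x-\frac14)^2$ and is not diagonalisable.} Neither bounded order nor diagonalisability is then available.
\end{enumerate}

Our main result locates the boundary exactly. Call a connected graph \emph{tame} if it is a tree, or if it has exactly one cycle and at most one vertex of that cycle has degree greater than two.

\begin{theorem}[Main Result]
\label{main}
Let $H$ be a connected simple graph with $h$ vertices.
\begin{enumerate}
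\item[(a)] Suppose $H$ is tame. Then every non-real eigenvalue of a Markov Chain of shape $H$ is algebraically simple. For these chains, Problem 2 is decidable, and Problem 1 Turing-reduces to Positivity for simple LRS, and is thus decidable by \cite{baccetti,hejian}. The procedures do not depend on $H$.
\item[(b)] Suppose $H$ is not tame. For each $k \ge 1$ there is a subdivision $G$ of $H$, with at most $2k+7h$ vertices, such that the following holds. Given an LRS $\seq{u_n}$ of order $k$, one can compute a rational ergodic chain $\M$ with graph $G$, a rational distribution $\init$, a state $v$, and positive rationals $r, \eta, \rho$ with
\begin{equation}
\label{goal}
\mathbf{e}_v^T\M^n\init = r + \eta u_n/\rho^n \qquad \text{for all } n \in \naturals.
\end{equation}
The computation is uniform in $k$. Hence, up to complementation, Problems 1 and 2 for ergodic chains of shape $H$ are equivalent to Positivity and Ultimate Positivity for arbitrary LRS.
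\end{enumerate}
\end{theorem}

\section{Preliminaries}
\subsection{Linear Recurrence Sequences}
We refer to \cite{everest} for the following facts. An LRS has a computable expansion $u_n = \sum_\lambda P_\lambda(n)\lambda^n$, where $\lambda$ ranges over the roots of its minimal polynomial, and $P_\lambda$ is a polynomial of degree one less than the multiplicity of $\lambda$. The LRS is \emph{non-degenerate} if no quotient of two distinct roots is a root of unity. One can compute an even $L$ for which every subsequence $\seq{u_{Ln+c}}$ is zero or non-degenerate. Simple LRS, among which we count the zero sequence, are closed under sums, products, shifts and interleaving.

We use two deeper results. The first is due to Evertse and to van der Poorten and Schlickewei; see \cite{fuchs} for a proof.

\begin{theorem}[Growth]
\label{growth}
Let $\seq{u_n}$ be a nonzero non-degenerate LRS, and let $\Lambda$ be the largest modulus of a root of its minimal polynomial. If $0 < \gamma < \Lambda$, then $|u_n|/\gamma^n \to \infty$.
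\end{theorem}

\begin{theorem}[Simple LRS]
\label{simple}
For simple LRS of arbitrary order, Ultimate Positivity is decidable \cite{ultimate}, and so is Positivity (\cite[Theorem 6.1]{baccetti}, \cite[Theorem 1.1]{hejian}).
\end{theorem}

Statements for integer sequences carry over to rational ones on multiplying $u_n$ by $ab^n$ for suitable positive integers $a,b$. In Theorem \ref{main}, the preprints \cite{baccetti,hejian} serve only to answer the oracle queries in part (a).

\subsection{Non-negative Matrices and Markov Chains}
We read the entry $w_{ij}$ of a non-negative matrix $\W$ as the weight of the transition from $j$ to $i$, and $w_{ii}$ as the weight of the loop at $i$. The matrix is \emph{irreducible} if its transitions of positive weight form a strongly connected digraph. In that case, by Perron-Frobenius theory, its spectral radius is an eigenvalue, this eigenvalue exceeds the spectral radius of every proper principal submatrix, and every non-negative eigenvector is strictly positive. A stochastic matrix is \emph{ergodic} if it is irreducible and aperiodic; a positive diagonal ensures aperiodicity. A rational ergodic chain has a rational, strictly positive stationary distribution.

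Let $\chi_\W = \det(x\mathbf{I} - \W)$, and let $\W \setminus v$ be $\W$ with row and column $v$ deleted. Schur's formula states that
$$
\text{if}\quad
\W = \begin{bmatrix} \mathbf{X} & \mathbf{B} \\ \mathbf{C} & \mathbf{D} \end{bmatrix},
\quad\text{then}\quad
\chi_\W = \chi_{\mathbf{D}} \cdot \det\big(x\mathbf{I} - \mathbf{X} - \mathbf{B}(x\mathbf{I} - \mathbf{D})^{-1}\mathbf{C}\big).
$$
We say that \emph{eliminating} the vertices of $\mathbf{D}$ adds the entries of $\mathbf{B}(x\mathbf{I} - \mathbf{D})^{-1}\mathbf{C}$ to the remaining weights. In particular, if $\mathbf{b}^T$ and $\mathbf{c}$ are row and column $v$ without the diagonal entry, then
\begin{equation}
\label{schur}
\Phi_{\W,v} := \frac{\chi_\W}{\chi_{\W\setminus v}} = x - w_{vv} - \mathbf{b}^T\big(x\mathbf{I} - (\W\setminus v)\big)^{-1}\mathbf{c}.
\end{equation}

\section{The Decision Procedure}
This section establishes Theorem \ref{main}(a). Subdivisions of tame graphs are tame, so the spectral assertion is a case of the following lemma.

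\begin{lemma}
\label{spectral}
If the graph of a non-negative matrix $\W$ is tame, then every non-real root of $\chi_\W$ is simple.
\end{lemma}
\begin{proof}
Define a Hermitian matrix $\mathbf{S}$ by $s_{ij} = \sqrt{w_{ij}w_{ji}}$, with one modification: if the graph has a cycle $C$, multiply the two entries belonging to one edge of $C$ by $\mathrm{i}$ and $-\mathrm{i}$ respectively. Expand $\chi_\W$ and $\chi_{\mathbf{S}}$ as sums over permutations. A permutation can contribute only if each of its cycles is a fixed point, an edge of the graph, or one of the two orientations of $C$. Permutations that use only fixed points and edges contribute equally to both polynomials. This settles the case of a tree, where $\chi_\W = \chi_{\mathbf{S}}$ has only real roots. It also shows that $\W$ and $\mathbf{S}$ have the same characteristic polynomial on any set of vertices that induces a forest.

Suppose now that $C$ exists, and choose $v$ on $C$ such that all its other vertices have degree two. Let $A$ be the characteristic polynomial of the submatrix on $C \setminus \{v\}$, and $T$ that of the submatrix on the complement of $C$ (with $T=1$ if this is empty). Both have only real roots, and $\deg A \ge 2$. No edge joins these two sets of vertices, so $\chi_{\mathbf{S}\setminus v} = AT$.

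The two orientations of $C$ cancel in $\chi_{\mathbf{S}}$. In $\chi_\W$ they contribute $-wT$, where $w \ge 0$ is the sum of the products of weights along the two orientations. Writing $\Phi = \Phi_{\mathbf{S},v}$, we get
$$\chi_\W = \chi_{\mathbf{S}} - wT = T\cdot(A\Phi - w).$$
If $w = 0$ all roots are real, so assume $w > 0$. By \eqref{schur} and the spectral theorem,
$$\Phi(x) = x - s_{vv} - \sum_j \frac{c_j}{x - \tau_j}, \qquad c_j \ge 0,\ \tau_j \in \reals.$$
At any point $\lambda = \xi + \mathrm{i}y$ with $y > 0$, this gives the Schwarz-Pick inequality
$$|\Phi'(\lambda)| \le 1 + \sum_j \frac{c_j}{|\lambda - \tau_j|^2} = \frac{\Imag \Phi(\lambda)}{y}.$$
If $\lambda$ were a repeated root of $\chi_\W$, we would have $\Phi(\lambda) = w/A(\lambda)$ and $\Phi'(\lambda) = -wA'(\lambda)/A(\lambda)^2$. Substituting these yields $y|A'(\lambda)| \le |\Imag A(\lambda)|$.

However, $A'$ is non-constant and has only real roots, so $|A'(\xi + \mathrm{i}\tau)|$ is strictly increasing for $\tau \ge 0$. Since $A(\xi)$ is real,
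$$|\Imag A(\lambda)| \le |A(\lambda) - A(\xi)| \le \int_0^y |A'(\xi + \mathrm{i}\tau)|\,d\tau < y|A'(\lambda)|,$$
a contradiction. The lower half-plane is covered by conjugation.
\end{proof}

Real eigenvalues can still be repeated, and we show next that they do no harm. The use of a Positivity oracle to make Theorem \ref{growth} effective is borrowed from \cite{power}.

\begin{lemma}
\label{signs}
Given an LRS $\seq{q_n}$ whose minimal polynomial has no repeated non-real root, one can compute a simple LRS $\seq{q^*_n}$ such that $q_n$ and $q^*_n$ have the same sign from some index $n_0$ onwards. With an oracle for Positivity of simple LRS, one can also compute such an $n_0$.
\end{lemma}
\begin{proof}
Split the sequence into zero or non-degenerate subsequences modulo an even $L$. It suffices to treat each subsequence and interleave the results. A non-constant polynomial coefficient in a subsequence can only arise from a real root $\lambda$, and then $\lambda^L > 0$. We may thus assume that $\seq{q_n}$ is nonzero and non-degenerate, and that its repeated roots are positive.

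Factor its minimal polynomial over $\rationals$ as $E_1E_2$, where $E_1$ is the product of the irreducible factors of multiplicity one. Then $q_n = a_n + b_n$ for computable LRS with minimal polynomials $E_1$ and $E_2$ respectively. If $E_2 = 1$, take $q_n^* = q_n$. Otherwise, all roots of $E_2$ are repeated and positive. If $\beta$ is the largest, then $b_n/(n^e\beta^n) \to c$ for some $e \ge 1$ and $c \ne 0$.

If no root of $E_1$ has modulus above $\beta$, then $a_n = O(\beta^n)$. All constants involved can be read off the expansion of $q_n$, so $q_n$ has the sign of $c$ beyond a computable index. We take $q_n^*$ to be the corresponding constant $\pm 1$.

Otherwise, choose a rational $\gamma$ strictly between $\beta$ and the largest modulus of a root of $E_1$, and compute a rational $\kappa$ with $|b_n| < \kappa\gamma^n$ for all $n$. Whenever $a_n^2 - \kappa^2\gamma^{2n} \ge 0$, the terms $q_n$ and $a_n$ have the same sign. By Theorem \ref{growth}, this inequality holds for all large $n$, so we take $q_n^* = a_n$. Its left side is a simple LRS. Submitting its successive tails to the oracle until one is accepted finds $n_0$.
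\end{proof}

Now consider an instance whose graph is tame, and let $q_n = \mathbf{e}_j^T\M^n\init - r$. Since $\chi_\M(1) = 0$, this sequence satisfies the recurrence given by $\chi_\M$. After discarding as many initial terms as there are states, to remove any root at zero, Lemma \ref{spectral} allows us to apply Lemma \ref{signs}. Problem 2 becomes the complement of Ultimate Positivity for $\pm q_n^*$, which needs no knowledge of $n_0$. For Problem 1, we inspect the discarded terms and those before $n_0$, and make one further Positivity query about the tail of $\pm q_n^*$. Together with Theorem \ref{simple}, this proves part (a).

\section{The Reduction}
We turn to Theorem \ref{main}(b). Let $F$ be the characteristic polynomial of the given recurrence, and put $F_\varepsilon(x) = \varepsilon^kF(x/\varepsilon)$. This is the characteristic polynomial of a recurrence for $\seq{\varepsilon^nu_n}$, and it tends to $x^k$ as $\varepsilon \to 0$. We shall find a non-negative rational matrix $\W$, a vertex $v$, and rationals $\varepsilon, \sigma > 0$ such that:
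\begin{enumerate}
\item[(P1)] $\W$ is irreducible and has positive diagonal. Its graph is a subdivision $G$ of $H$ that depends only on $H$ and $k$, and has at most $2k+7h$ vertices.
\item[(P2)] The polynomial $R = (x - \sigma)F_\varepsilon$ divides $\chi_\W$ and is coprime to $\chi_{\W\setminus v}$.
\item[(P3)] The spectral radius of $\W \setminus v$ is less than $\sigma$.
\end{enumerate}
We first show that these properties suffice. We then build real \emph{templates} whose characteristic polynomials are divisible by $x^k$, and perturb them to obtain $\W$. Reaching arbitrary spectra from a multiple root at zero is the idea behind the nilpotent-Jacobian method for sign patterns \cite{drew}. Our perturbation solves a linear system, which keeps the entries rational.

\subsection{From the Matrix to the Markov Chain}
With $\mathbf{b}$ as in \eqref{schur}, define a row vector $\boldsymbol{\pi}^T$ by setting $\pi_v = 1$ and taking $\mathbf{b}^T(\sigma\mathbf{I} - (\W\setminus v))^{-1}$ for its other entries. It is rational, and it is non-negative by (P3) and the Neumann series. Since $\Phi_{\W,v}(\sigma) = 0$, we have $\boldsymbol{\pi}^T\W = \sigma\boldsymbol{\pi}^T$. Hence $\boldsymbol{\pi}$ is strictly positive. With $\boldsymbol{\Pi} = \diag(\boldsymbol{\pi})$, the matrix
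$$\M = \sigma^{-1}\boldsymbol{\Pi}\W\boldsymbol{\Pi}^{-1}$$
is stochastic, rational and ergodic, and its graph is $G$.

Next we encode the initial terms. As series in $1/x$, we have
$$
\sum_{n \ge 0} \frac{\mathbf{e}_v^T\W^n\mathbf{e}_v}{x^{n+1}} = \frac{\chi_{\W\setminus v}}{\chi_\W},
\qquad
\sum_{n \ge 0} \frac{\varepsilon^nu_n}{x^{n+1}} = \frac{U}{F_\varepsilon}
$$
for some $U \in \rationals[x]$ of degree below $k$. By (P2), there is $T \in \rationals[x]$ such that $T\chi_{\W\setminus v} - U$ is divisible by $F_\varepsilon$. Let $X$ be the polynomial $T\chi_\W/F_\varepsilon$, and let $\mathbf{y} = X(\W)\mathbf{e}_v$. Multiplying the first series by $X$ and keeping the negative powers of $x$ gives
$$\mathbf{e}_v^T\W^n\mathbf{y} = \varepsilon^nu_n \qquad \text{for all } n \in \naturals.$$
Moreover $\boldsymbol{\pi}^T\mathbf{y} = X(\sigma) = 0$, that is, the entries of $\boldsymbol{\Pi}\mathbf{y}$ sum to zero.

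In the spirit of \cite{vahanwala,aghamov}, we let the LRS be a small disturbance of the stationary distribution $\mathbf{s}$ of $\M$. For a small rational $\eta > 0$, the vector $\init = \mathbf{s} + \eta\boldsymbol{\Pi}\mathbf{y}$ is a distribution. It satisfies \eqref{goal} with $r = s_v$ and $\rho = \sigma/\varepsilon$.

Existence is enough for computability. The graph $G$ is described explicitly below, so we can enumerate rational tuples $(\M, \init, v, r, \eta, \rho)$ of the required kind until one satisfies \eqref{goal}. The test is finite, because the difference of the two sides obeys a recurrence of order at most $|V(G)| + k$. It remains to show that $\W$ exists.

\subsection{Lines and Arms}
We assemble the templates from two kinds of path. Let $w > 0$, and let $Q = (x - \alpha_1)\cdots(x - \alpha_q)$ with all $\alpha_i > 0$. A \emph{$(w,Q)$-line} from $z$ to $z'$ is a one-way path through $q$ new vertices with loops $\alpha_1, \dots, \alpha_q$. Its first transition has weight $w$ and the others have weight $1$. Eliminating the new vertices adds $w/Q$ to the weight from $z$ to $z'$.

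The second kind is a two-way path. Call a pair of real polynomials $(A,B)$ \emph{admissible of degree $d$} if $A$ is monic of degree $d$ with distinct positive roots, $\deg B < d$, and $B/A$ has a positive residue at every root of $A$. This is an open condition on the coefficients. The coefficient $\beta$ of $x^{d-1}$ in $B$ is the sum of the residues, and is thus positive. The pair $(A,A')$ is always admissible for such an $A$. The next lemma is the classical continued fraction construction of Jacobi and Stieltjes, which we recall in order to track signs and rationality.

\begin{lemma}[Standard]
\label{jacobi}
For an admissible pair $(A,B)$ of degree $d$, there is a $d \times d$ tridiagonal matrix $\mathbf{J} = \mathbf{J}(A,B)$ with positive entries on its three diagonals, and weight $1$ from each $i$ to $i+1$, such that $\chi_{\mathbf{J}} = A$ and $\beta\chi_{\mathbf{J}\setminus 1} = B$. It is rational if $A$ and $B$ are.
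\end{lemma}
\begin{proof}
The case $d = 1$ is clear. For $d > 1$, let $B_1 = B/\beta$ and divide with remainder: $A = (x - a)B_1 - C$. Because the residues are positive, the roots of $B_1$ strictly interlace those of $A$. So they are distinct and positive, and $a$, the difference between the sums of the roots of $A$ and $B_1$, is positive. The residue of $C/B_1$ at a root $\tau$ of $B_1$ is $-1/(B_1/A)'(\tau) > 0$. Thus $(B_1,C)$ is admissible of degree $d-1$. Prepend to $\mathbf{J}(B_1,C)$ a vertex with loop $a$, with outgoing weight $1$, and with incoming weight equal to the leading coefficient of $C$. The resulting characteristic polynomial is $(x-a)B_1 - C = A$.
\end{proof}

An \emph{$(A,B)$-arm} at $v$ is a copy of $\mathbf{J}(A,B)$, with weight $1$ from $v$ to its first vertex and weight $\beta$ back. It may also have an \emph{exit}: a one-way transition of weight $w \ge 0$ from its last vertex to a vertex $z \ne v$ outside the arm. It has no other connections. The entries $(1,1)$ and $(d,1)$ of $(x\mathbf{I} - \mathbf{J})^{-1}$ are $B/(\beta A)$ and $1/A$. Eliminating the arm therefore adds $B/A$ to the loop at $v$, and $w/A$ to the weight from $v$ to $z$.

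Thus $B$ affects only one entry after elimination. Let $N$ be the characteristic polynomial of the matrix left after deleting both $v$ and the arm. Schur's formula gives the following rule, valid whenever $(A, B+\Delta)$ is admissible:
\begin{equation}
\label{tuning}
\begin{gathered}
\text{replacing $B$ by $B + \Delta$ turns $\chi_\W$ into $\chi_\W - \Delta N$,}\\
\text{and leaves $\chi_{\W\setminus v} = AN$ unchanged.}
\end{gathered}
\end{equation}

\subsection{Two Templates}
Fix $d = k + h$ and $A = (x-1)(x-2)\cdots(x-d)$. We construct irreducible non-negative real matrices $\W_0$, with an arm of degree $d$ at a vertex $v$, such that
\begin{equation}
\label{template}
x^k \text{ divides } \chi_{\W_0}, \qquad \chi_{\W_0\setminus v}(0) \ne 0.
\end{equation}
In this subsection, $\equiv$ denotes congruence modulo $x^k$ of rational functions without a pole at $0$. A \emph{unit} is such a function that does not vanish at $0$. The templates depend on a large integer $t$, and limits are taken as $t \to \infty$ in the finite-dimensional algebra $\reals[x]/(x^k)$.

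Both templates have a \emph{spine}: a path $v = v_0, \dots, v_\ell$ of even length $\ell \ge 0$, without loops, and with weight $t$ in both directions on each edge. A left gadget is attached at $v_0$ and a right gadget at $v_\ell$. The submatrix on the vertices of each gadget will be block triangular with positive eigenvalues, so its characteristic polynomial is a unit. Let $f$ and $g$ be the loops added at $v_0$ and $v_\ell$ by eliminating the respective gadgets, and define
$$Y_0 = x - f, \qquad Y_j = x - t^2/Y_{j-1} \quad (1 \le j \le \ell).$$

\begin{lemma}
\label{spine}
Suppose that $f/t \to \varphi$ for a unit $\varphi$. Then $Y_\ell/t \to -\varphi$. If $t$ is large and $g \equiv Y_\ell$, then \eqref{template} holds.
\end{lemma}
\begin{proof}
By induction, $Y_j/t$ tends to $-\varphi$ for even $j$ and to $1/\varphi$ for odd $j$. In particular, all $Y_j$ are units for large $t$. If $\ell = 0$, then $\chi_{\W_0\setminus v}$ is the product of the characteristic polynomials of the gadgets, and $\Phi_{\W_0,v} = Y_0 - g \equiv 0$.

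Otherwise, eliminate the gadgets and then $v_\ell, \dots, v_1$ in turn. The successive pivots are $Z_\ell = x - g$ and $Z_j = x - t^2/Z_{j+1}$. By downward induction, $Z_j \equiv x - Y_j = t^2/Y_{j-1}$ is a unit. Thus $\chi_{\W_0\setminus v}$, which is the product of $Z_1 \cdots Z_\ell$ and the characteristic polynomials of the gadgets, is a unit. Finally, $\Phi_{\W_0,v} = Y_0 - t^2/Z_1 \equiv 0$.
\end{proof}

The two gadgets must therefore cancel to leading order, although all weights are non-negative. The sign comes from a line vertex with a heavy loop, since $t/(x-t) \to -1$.

\paragraph{Template I: two cycles}
Let $D = (x-d-1)\cdots(x-d-h)$ and $P = AD$. The left gadget is an $(A,A')$-arm at $v$, followed by a $(t,D)$-line from its last vertex back to $v$. The first transition of this line is the exit of the arm. We have $f = A'/A + t/P$, so $\varphi = 1/P$ and
$$\frac{t^2}{(x-t)Y_\ell} \longrightarrow P.$$
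Form $P_t$ from $P$ by replacing its coefficients of $1, \dots, x^{k-1}$ with the Taylor coefficients of the left side. Then $P_t$ is monic and converges to $P$ coefficientwise. As $P$ has distinct positive roots, so does $P_t$ for large $t$. The right gadget is a $(t^2, (x-t)P_t)$-line from $v_\ell$ to itself, for which
$$g = \frac{t^2}{(x-t)P_t} \equiv Y_\ell.$$
The graph consists of two cycles. They share one vertex if $\ell = 0$, and are joined by the spine otherwise.

\paragraph{Template II: a cycle with two tails}
The left gadget is an $(A,tA')$-arm at $v$, so $\varphi = A'/A$. This is a unit because the roots of $A$ and $A'$ are positive. We have
$$\frac{(x-t)^{2h+1}AY_\ell}{t^{2h+2}} \longrightarrow A'.$$
Form $B_t$ from $A'$ by replacing its coefficients of $1, \dots, x^{k-1}$ with those of the left side. The leading coefficient of $B_t$ is still $d$, and $(A,B_t)$ is admissible for large $t$. The right gadget consists of a copy of $\mathbf{J}(A,B_t)$ with first vertex $z$, a $(d\,t^{2h+2}, (x-t)^h)$-line from $v_\ell$ to $z$, and a $(1, (x-t)^{h+1})$-line from $z$ to $v_\ell$. Hence
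$$g = \frac{d\,t^{2h+2}}{(x-t)^h} \cdot \frac{B_t}{d\,A} \cdot \frac{1}{(x-t)^{h+1}} \equiv Y_\ell.$$
The two lines form a cycle through $v_\ell$ and $z$. The spine and the arm form a tail at $v_\ell$, and $\mathbf{J}(A,B_t)$ forms a tail at $z$.

\medskip
We now fix a sufficiently large $t$. Both templates are irreducible, have a rational arm at $v$, and satisfy \eqref{template} by Lemma \ref{spine}. Each has $2d + 2h + \ell + 2$ vertices.

\subsection{Fitting a Template to the Graph}
Two distinct cycles with at least two common vertices contain a \emph{theta}, i.e.\ three internally disjoint paths between two vertices. Since $H$ is connected and not tame, one of the following cases therefore applies. In each we select a subgraph $K$ and a template.
\begin{enumerate}
\item $H$ has two cycles with at most one common vertex. Let $K$ be their union, together with a shortest connecting path if they are disjoint. Use Template I, with $\ell = 0$ if the cycles meet and $\ell = 2h$ otherwise.
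\item $H$ contains a theta $K$. Use Template II with $\ell = 2h$, and give the arm an exit of weight $0$ to the far end of the tail at $z$. Counting this exit as an edge makes the graph of the template a theta.
\item $H$ has exactly one cycle, and two vertices on it have degree above two. Let $K$ consist of the cycle and, from each of these two vertices, a path leading away from the cycle to a leaf of $H$. Use Template II with $\ell = 2h$.
\end{enumerate}

In each case, $K$ and the template are made of open or closed paths, joined at their ends in the same pattern. Each of these paths in $K$ has at most $h-1$ interior vertices. Its counterpart in the template has at least $h-1$ interior vertices \emph{outside the arm}. We can thus subdivide the edges of $K$ to obtain the graph of the template, while placing no original vertex of $H$ on the arm. The only exception is the last vertex of the arm in Case 3, which is a leaf of $H$.

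Let $G$ be the resulting subdivision of $H$. By our placement, the only edges of $G$ that meet the arm are those of the template. As $K$ has at least four vertices, $G$ has at most $(2d + 4h + 2) + (h-4) \le 2k + 7h$ vertices.

Let $\sigma_0$ be the spectral radius of the template. It exceeds the spectral radius of the template with $v$ deleted, which is at least $1$ because $A(1) = 0$. Extend $\W_0$ to all vertices of $G$ by giving each remaining vertex a loop of weight $1$ and no other transition. For the extended matrix, the polynomial $R_0 = (x - \sigma_0)x^k$ divides $\chi_{\W_0}$ and is coprime to $\chi_{\W_0\setminus v}$, and the spectral radius of $\W_0 \setminus v$ is less than $\sigma_0$.

\subsection{The Perturbation}
Choose a rational $\varepsilon > 0$ near $0$, a rational $\sigma$ near $\sigma_0$, and a rational matrix $\W_1$ near $\W_0$ as follows. Keep the arm and its attachment to $v$. Assign positive rational weights to all other loops, to both directions of every edge of $G$ that does not meet the arm, and to the exit if there is one. All other entries remain zero.

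Then $\W_1$ has graph $G$. Every edge other than the exit can be used in both directions, and the exit lies on a cycle of the connected graph $G$. Hence $\W_1$ is irreducible and satisfies (P1). If our choices are close enough to $(\W_0, 0, \sigma_0)$, then by continuity (P3) holds, and $R = (x - \sigma)F_\varepsilon$ is coprime to $\chi_{\W_1\setminus v} = AN$.

Only the divisibility in (P2) may have been lost, and we restore it with the arm. Since $N$ is invertible modulo $R$, there is a unique $\Delta \in \rationals[x]$ of degree at most $k$ such that
$$R \text{ divides } \chi_{\W_1} - \Delta N.$$
The coefficients of $\Delta$ solve a square linear system that depends continuously on $(\W_1, \varepsilon, \sigma)$. At $(\W_0, 0, \sigma_0)$ this system is non-singular and has the solution $\Delta = 0$. We can therefore make $\Delta$ as small as we wish.

Let $(A,B)$ be the pair defining the arm. Since $\deg \Delta \le k < d$, the pair $(A, B + \Delta)$ is admissible when $\Delta$ is small. Replace the arm of $\W_1$ with an $(A, B+\Delta)$-arm, keeping the exit, and call the result $\W$. By Lemma \ref{jacobi}, $\W$ is rational and has the same pattern of positive entries as $\W_1$, so it satisfies (P1). By \eqref{tuning}, it satisfies (P2) and (P3). This proves Theorem \ref{main}(b).

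\section{Discussion}
Theorem \ref{main} contains a statement of linear algebra. On a tame shape no non-real eigenvalue is ever repeated. On any other shape, applying part (b) to an LRS with minimal polynomial $(x^2+1)^m$ produces a non-real Jordan block of size at least $m$. Constraints that a graph places on multiplicities have been studied extensively, chiefly for Hermitian matrices and trees \cite{johnson}, and the location of the eigenvalues of one-way rings is studied in \cite{verbeken}. For a bare ring, Lemma \ref{spectral} already follows from Rolle's theorem, since $\chi_\W$ differs from a real-rooted polynomial by a constant. We are not aware of an earlier treatment of all tame graphs, or of the converse.

Both halves of the dichotomy have further consequences for verification. With an oracle for simple Positivity, diagonalisable Linear Dynamical Systems can be model checked against $\omega$-regular specifications over semialgebraic predicates \cite{power}. On a tame shape, Lemma \ref{signs} replaces any finite set of rational halfspace predicates, beyond a computable index, by the signs of simple LRS, and these are coordinates of one diagonalisable system. Given Theorem \ref{simple}, all $\omega$-regular specifications over such predicates are therefore decidable on tame shapes. On any other shape, taking $k = 6$ gives a \emph{single} graph with at most $7h+12$ vertices on which both of our problems inherit the Diophantine hardness of \cite{loworder}.

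Our classification concerns all subdivisions of a graph together, and we claim no bounds on running time. Part (a) applies in particular to a single source state, but part (b) uses the freedom to choose the initial distribution. Whether every shape that is not tame remains complete for a single source state, as in the formulation of \cite{vahanwala}, is a question we leave open.

\end{document}
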